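# Low-Noise Tightness of the Convex Relaxation for Rigid Registration without Affine Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigid registration aligns overlapping point sets by rigid transforms, and its least-squares formulation has a standard semidefinite relaxation. Singh and Chaudhury proved that this relaxation is tight below a noise threshold when the network is affinely rigid. Many networks that the relaxation recovers exactly from clean data are not affinely rigid. We ask how likely tightness is for such networks as the noise tends to zero.

We prove that, for every well-posed network that is not affinely rigid, the probability of tightness is asymptotically at most one half. For generic uniquely registrable networks we find its exact limit: it is the probability that an explicit centered Gaussian matrix is positive definite. This limit is positive exactly for universally rigid networks, and it can be exponentially small in the number of patches. For these networks we also obtain the limiting law of the relaxation gap and a linear error bound. As a consequence, nonconvex ADMM can fail to converge at arbitrarily low noise. Finally, we show that the second level of the sum-of-squares hierarchy restores a low noise regime.

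**Keywords** Rigid registration · Semidefinite relaxation · Tightness · Universal rigidity · ADMM

## 1 Introduction

Rigid registration assembles a point configuration from overlapping pieces, called patches, each observed in its own unknown frame. It is the last step of divide-and-conquer methods for sensor network localization and molecular conformation, and it is also used to merge three-dimensional scans [2]. The least-squares problem is nonconvex and is commonly replaced by a semidefinite relaxation.

Singh and Chaudhury [1] showed that this relaxation has a *low noise regime*, in which it solves the nonconvex problem. They based their analysis of a nonconvex ADMM on this fact. Their theorem assumes that the clean data matrix has the least possible nullity. This is more than is needed to determine the network, and more than the relaxation needs to recover it from clean data. We determine what happens to the low noise regime when the assumption is removed.

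### 1.1 Problem Statement

Let $\bar x=(\bar x_1\cdots\bar x_N)\in\mathbb R^{d\times N}$ be the true positions of $N$ nodes, covered by patches $P_1,\dots,P_M$ with $M\ge2$. Throughout, every patch affinely spans $\mathbb R^d$, and the overlap graph of the patches is connected. For $k\in P_i$, we observe $\bar x_k+\sigma\varepsilon_{k,i}$ in the frame of patch $i$. Changing these frames conjugates the problem by a block diagonal orthogonal matrix, so we take all of them to be the global frame.

For $z\in\mathbb R^{m\times N}$, let $D_iz$ consist of the columns of $z$ indexed by $P_i$, with their mean subtracted. The centered measurements are
$$X_i=Y_i+\sigma E_i,\qquad Y_i=D_i\bar x .$$
The noise $E=(E_1,\dots,E_M)$ belongs to the Euclidean space $\mathcal E$ of tuples of $d\times|P_i|$ matrices with zero row sums. By *Gaussian noise* we mean independent standard normal $\varepsilon_{k,i}$, so that $E$ is standard Gaussian on $\mathcal E$.

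The data matrix $C\succeq0$ of [1,2] is characterized by
$$\operatorname{Tr}(CV^\top V)=\min_{z\in\mathbb R^{m\times N}}\sum_i\|D_iz-V_iX_i\|^2 \tag{1}$$
for all $m$ and all $V=(V_1\cdots V_M)\in\mathbb R^{m\times Md}$. Least-squares registration minimizes (1) over $V=O\in\mathbb O(d)^M$. In terms of $G=O^\top O$, this is
$$\min\ \operatorname{Tr}(CG)\quad\text{subject to}\quad G\succeq0,\quad [G]_{ii}=I_d,\quad \operatorname{rank}G=d. \tag{REG-SDP}$$
We write $C_0$ for the clean data matrix, $J=(I_d\cdots I_d)$, and $G_0=J^\top J$.

**Definition 1.** The network is *well-posed* if:

- **(W1)** $G_0$ is the only solution of REG-SDP for $C=C_0$.
- **(W2)** If $A=(A_1\cdots A_M)$ has skew-symmetric blocks and $\operatorname{Tr}(C_0A^\top A)=0$, then all the $A_i$ are equal.

Join two nodes whenever they share a patch. For the resulting *body graph*, (W1) is global rigidity, also called unique registrability [4], and (W2) is infinitesimal rigidity [3]. The network is *generic* if the entries of $\bar x$ are algebraically independent over $\mathbb Q$. Generic rigid frameworks are infinitesimally rigid [5], so (W1) implies (W2) for generic networks.

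### 1.2 Convex Relaxation and Algorithm

Removing the rank constraint gives
$$\min\ \operatorname{Tr}(CG)\quad\text{subject to}\quad G\succeq0,\quad [G]_{ii}=I_d. \tag{C-SDP}$$
Let $\operatorname{gap}(\sigma)\ge0$ be the difference between the two optimal values. We call C-SDP *tight* if all its solutions have rank $d$. A positive gap means that none of them does.

By (1), the feasible matrices of zero cost for $C_0$ correspond to configurations, in any dimension, with the same body graph edge lengths as $\bar x$. Hence C-SDP has $G_0$ as its only solution on clean data exactly when all these configurations are congruent to $\bar x$ (cf. [2]). Such a network is *universally rigid*.

A vector $v=(v_1,\dots,v_M)\in\mathbb R^{Md}$ lies in $\ker C_0$ exactly when some $f\in\mathbb R^{1\times N}$ satisfies
$$D_if=v_i^\top Y_i\quad\text{for all }i. \tag{2}$$
That is, $f$ is affine on each patch, with gradient $v_i$. Put
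$$q=\operatorname{nullity}(C_0)-d .$$
The assumption in [1] is $q=0$, which is *affine rigidity*. Counting the constraints on patchwise affine functions gives
$$q\ge(d+1)(M-1)-\Big(\sum_i|P_i|-N\Big),$$
so the assumption fails whenever the total overlap is small.

The algorithm studied in [1] starts from a block diagonal $\Lambda^0$ and iterates
$$\begin{aligned}G^{k+1}&\in\Pi_\Omega\big(H^k-\rho^{-1}(C+\Lambda^k)\big),\\ H^{k+1}&=\Pi_\Theta(G^{k+1}),\\ \Lambda^{k+1}&=\Lambda^k+\rho(G^{k+1}-H^{k+1}).\end{aligned} \tag{REG-ADMM}$$
Here $\Pi_\Omega$ keeps the positive parts of the $d$ largest eigenvalues, and $\Pi_\Theta$ resets the diagonal blocks to $I_d$.

### 1.3 A Five-Node Example

Take five generic points in the plane and the patches
$$\{1,2,3\},\qquad\{1,4,5\},\qquad\{2,3,4,5\}.$$
Every pair of nodes shares a patch, so the network is universally rigid. However, the value of a patchwise affine function at node 1 is free, so $q=1$.

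The relaxation may lift node 1 out of the plane. Informally, the noisy distances prescribe a squared height for this node, and to first order its sign is a fair coin. When the sign is positive, lifting the node lowers the cost. We will prove that the probability of tightness tends to exactly $1/2$, wherever the five generic points lie.

### 1.4 Contribution

Our findings are as follows.

1. For every well-posed network with $q\ge1$, the gap is positive with asymptotic probability at least $1/2$ (Theorem 1).
2. For generic universally rigid networks, we find the limit of $\operatorname{gap}(\sigma)/\sigma^2$. We also show that the solutions of C-SDP stay within $O(\sigma)$ of $G_0$ (Theorem 2).
3. For generic uniquely registrable networks, we compute the limiting probability $p$ of tightness (Theorem 3). Under Gaussian noise there are three cases:

| Network | Recovered by C-SDP from clean data | Limit $p$ |
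|---|---|---|
| affinely rigid | yes | $1$ |
| universally but not affinely rigid | yes | in $(0,\tfrac12]$ |
| not universally rigid | no | $0$ |

4. We determine, to first order in $\sigma$, the penalty below which REG-ADMM cannot converge (Theorem 4).
5. For every well-posed universally rigid network, the degree-four sum-of-squares relaxation is exact for all sufficiently small noise (Theorem 5).

If $C_0$ could be perturbed arbitrarily, subtracting $\delta vv^\top$ for a suitable $v\in\ker C_0$ would destroy tightness at once. Measurement noise cannot do this, because it keeps $C$ positive semidefinite. The failure instead enters through the Lagrange multiplier. The main difficulty is to show that the multiplier always acts nontrivially on $\ker C_0$.

### 1.5 Related Work

The closest results are the tightness theorem of [1] and the error bound of Chaudhury, Khoo and Singer [2, Theorem 13]. Both assume $q=0$. Kohli, Mishne and Cloninger [3] weaken affine rigidity to (W2) in their local analysis of Riemannian gradient descent, which does not concern tightness.

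Tightness theorems for synchronization and Procrustes problems [6–8] apply to clean matrices of minimal nullity. Cifuentes et al. [9] give general sufficient conditions for tightness to persist under perturbation, and Brynte et al. [10] construct non-tight rotation estimation problems. We know of no earlier bound or formula for the probability of low-noise tightness in registration when $q\ge1$.

Several ingredients come from rigidity theory. Restricting a stress to a space of flexes is the idea behind the prestress stability of Connelly and Whiteley [11]. We use the theorem of Gortler and Thurston [12] on generic universal rigidity. Lemmas 3 and 4 adapt the degree argument and the shared stress kernel of Gortler, Healy and Thurston [13] to patchwise affine functions.

Limits given by Gaussian projections onto cones go back to Chernoff [15]. Finite convergence of the sum-of-squares hierarchy [16] at nondegenerate minimizers is known [17], but that result does not specify a level.

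### 1.6 Organization

Section 2 states and proves the main results, and Section 3 concludes. The Appendix contains the proofs of four lemmas.

## 2 Tightness Analysis

We first expand the dual certificate in $\sigma$. We then bound the gap from below and from above, and deduce the limiting probability. The last two subsections treat REG-ADMM and the stronger relaxation.

### 2.1 Notations and Preliminaries

The norm $\|\cdot\|$ is the Frobenius norm, extended to tuples, and $\|\cdot\|_2$ is the spectral norm. We write $\operatorname{sym}Q=(Q+Q^\top)/2$, and $\Pi$ for Euclidean projection. Limits are taken as $\sigma\downarrow0$. Implied constants may depend on the network and on $E$.

Define
$$\mathcal T=\{(D_iu-A_iY_i)_i:\ u\in\mathbb R^{d\times N},\ A_i^\top=-A_i\},\qquad \mathcal R=\mathcal T^\perp\subset\mathcal E .$$
Thus $R\in\mathcal R$ exactly when $\sum_i\langle R_i,D_iu\rangle=0$ for all $u$ and every $R_iY_i^\top$ is symmetric. These are the *self-stresses* of the network. Taking $u=B\bar x$ with $B$ arbitrary shows that $\sum_iR_iY_i^\top=0$.

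Write $\ker C_0=\mathcal C\oplus\mathcal F$, where $\mathcal C$ consists of the constant vectors $(c,\dots,c)$ and $\mathcal F$ is orthogonal to $\mathcal C$. Let the $q$ columns of $U$ be an orthonormal basis of $\mathcal F$. For $v\in\ker C_0$, set
$$h(v)=\Pi_{\mathcal R}\big((v_iv_i^\top Y_i)_i\big).$$
By (2) and the definition of $\mathcal T$,
$$h(v)=0\iff v_iv_i^\top=\operatorname{sym}Q_i\ \text{ for all } i,\ \text{ for some }Q\in\mathbb R^{d\times Md}\text{ with rows in }\ker C_0. \tag{3}$$
Adding a constant $c$ to $v$ changes $v_iv_i^\top$ by $\operatorname{sym}(2cv_i^\top+cc^\top)$, and so leaves $h(v)$ unchanged.

Let $\mathcal H\subset\mathcal R$ be the closed convex cone generated by all the $h(v)$. Let $\Gamma(E)$ be block diagonal with the symmetric blocks $-(\Pi_{\mathcal R}E)_iY_i^\top$, and put
$$K(E)=U^\top\Gamma(E)\,U .$$
This $q\times q$ matrix is linear in $E$, and
$$v^\top\Gamma(E)v=-\langle E,h(v)\rangle\qquad(v\in\ker C_0). \tag{4}$$
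We call the network *prestressable* if $K(E)\succ0$ for some $E$. When $q=0$, the condition $K(E)\succ0$ holds vacuously.

We use the following known facts.

1. **Eigenvalue perturbation.** If $S=C_0+\sigma\dot S+O(\sigma^2)$ is symmetric, its eigenvalues that tend to zero are $\sigma\mu_j+O(\sigma^2)$. The $\mu_j$ are the eigenvalues of the compression of $\dot S$ to $\ker C_0$.
2. **Degree modulo two.** For a proper smooth map between manifolds of equal dimension, without boundary and with connected target, the number of preimages of a regular value has constant parity.
3. **Semialgebraic sets [18].** Removing a closed semialgebraic set of codimension at least two leaves a Euclidean space connected. If a set is first-order definable over the ordered field of reals with rational coefficients, each of its points with algebraically independent coordinates is an interior point.
4. **Gortler–Thurston [12].** A generic universally rigid framework on at least $d+2$ nodes has edge weights $\omega_{kl}$ with two properties. First, $\sum_l\omega_{kl}(\bar x_k-\bar x_l)=0$ for every $k$. Second, $\sum_{kl}\omega_{kl}(f_k-f_l)^2>0$ whenever $f$ is not an affine function of $\bar x$.

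### 2.2 Duality

The next two lemmas describe the least-squares solution and its multiplier. Their proofs are in the Appendix.

**Lemma 1.** *Let the network be well-posed. For every symmetric $C$ near $C_0$, REG-SDP has a unique solution $\hat G=\hat O^\top\hat O$, normalized by $\hat O_1=I_d$. It is the only stationary point in a fixed neighborhood of $G_0$. There is a unique symmetric block diagonal $\Lambda$ such that $S=C+\Lambda$ satisfies $\hat OS=0$. The pair $(\hat O,S)$ depends smoothly on $C$ and equals $(J,C_0)$ at $C_0$.*

**Lemma 2.** *For a well-posed network and data $Y+\sigma E$, the optimal value of REG-SDP is $\sigma^2\|\Pi_{\mathcal R}E\|^2+O(\sigma^3)$. Moreover, $S=C_0+\sigma\dot S+O(\sigma^2)$, and the compression of $\dot S$ to $\mathcal C\oplus\mathcal F$ is $0\oplus K(E)$.*

**Proposition 1.** *If the network is well-posed and $K(E)\succ0$, then C-SDP is tight for all sufficiently small $\sigma>0$.*

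*Proof.* By Lemma 2 and Fact 1, $S$ has at least $Md-d$ positive eigenvalues. Since $\hat OS=0$, we have $S\succeq0$, with kernel equal to the row space of $\hat O$. Every feasible $G$ satisfies
$$\operatorname{Tr}(CG)-\operatorname{Tr}(C\hat G)=\operatorname{Tr}(SG). \tag{5}$$
Thus $\hat G$ is optimal, and every optimal $G$ has its range in $\ker S$. Its rank is therefore $d$. ∎

### 2.3 Absence of the Low Noise Regime

We need to exclude the possibility that $K$ vanishes identically. The following lemma does this by a topological argument, given in the Appendix.

**Lemma 3.** *Let the network be well-posed, and let $\mathcal W\subset\mathcal F$ be a nonzero subspace. Then some $v\in\mathcal W$ admits no $Q$ with rows in $\mathcal C\oplus\mathcal W$ and $\operatorname{sym}Q_i=v_iv_i^\top$ for all $i$. In particular, by (3), $\mathcal H\ne\{0\}$ whenever $q\ge1$.*

**Theorem 1.** *Let the network be well-posed. For every $E$,*
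$$\liminf_{\sigma\downarrow0}\ \operatorname{gap}(\sigma)/\sigma^2\ \ge\ \|\Pi_{\mathcal H}E\|^2. \tag{6}$$
*If $q\ge1$, and $E$ has a density and the same law as $-E$, then*
$$\limsup_{\sigma\downarrow0}\ \mathbb P\big(\operatorname{gap}(\sigma)=0\big)\le\tfrac12 .$$

*Proof.* Take $v^1,\dots,v^m\in\ker C_0$, with functions $f^1,\dots,f^m$ as in (2). Stack them as the rows of $B=(B_1\cdots B_M)$ and $F$, so that $D_iF=B_iY_i$. For $u\in\mathbb R^{d\times N}$ and skew-symmetric $A_i$, put
$$V_i=\begin{pmatrix}e^{\sigma A_i}(I-2\sigma B_i^\top B_i)^{1/2}\\ \sqrt{2\sigma}\,B_i\end{pmatrix},\qquad z=\begin{pmatrix}\bar x+\sigma u\\ \sqrt{2\sigma}\,F\end{pmatrix}.$$
Then $V_i^\top V_i=I_d$, so $V^\top V$ is feasible for C-SDP. Also,
$$D_iz-V_iX_i=\begin{pmatrix}\sigma\,(D_iu-A_iY_i+B_i^\top B_iY_i-E_i)+O(\sigma^2)\\ O(\sigma^{3/2})\end{pmatrix}.$$
Let $\operatorname{val}(\sigma)$ be the optimal value of C-SDP. Optimizing over $u$ and $(A_i)$ gives
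$$\limsup\ \operatorname{val}(\sigma)/\sigma^2\le\Big\|\Pi_{\mathcal R}E-\sum_jh(v^j)\Big\|^2 .$$
The infimum of the right side over the $v^j$ is $\|\Pi_{\mathcal R}E\|^2-\|\Pi_{\mathcal H}E\|^2$. Together with Lemma 2, this proves (6).

If $q\ge1$, Lemma 3 provides $v$ with $h(v)\neq0$. The event $\langle E,h(v)\rangle>0$ has probability $1/2$. On this event $\Pi_{\mathcal H}E\ne0$, so the gap is positive for all small $\sigma$. Fatou's lemma completes the proof. ∎

Some well-posedness is necessary. Two patches meeting in a single node have $q\ge1$ and violate (W1). Their gap is always zero, because a linear function on the set of contractions attains its minimum at an orthogonal matrix.

### 2.4 Size of the Gap and Stability

For prestressable networks, the bound (6) is exact.

**Theorem 2.** *Let the network be well-posed and prestressable. Then it is universally rigid, and for every $E$:*

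*(a) $\operatorname{gap}(\sigma)/\sigma^2\to\|\Pi_{\mathcal H}E\|^2$;*

*(b) every solution $G^*$ of C-SDP satisfies $\|G^*-G_0\|=O(\sigma)$.*

*Proof.* Fix $R\in\mathcal R$ with $K(-R)\succ0$. The matrix $\Gamma=\Gamma(-R)$ has blocks $R_iY_i^\top$. Write $G^*=V^\top V$, let $z$ attain the minimum in (1), and set
$$\bar V=\frac1M\sum_iV_i,\qquad\Delta_i=V_i-\bar V,\qquad\beta^2=\sum_i\|D_iz-V_iY_i\|^2 .$$
We have $\|\bar V\|_2\le1$. Comparison with the ground truth gives $\operatorname{val}(\sigma)\le\sigma^2\|E\|^2$, and hence $\beta\le2\sigma\|E\|$.

Since $R$ is a self-stress, $\sum_i\langle D_iz,\bar VR_i\rangle=0$ and $\sum_i\Gamma_i=0$. Using $\Delta_i^\top\Delta_i=I+\bar V^\top\bar V-2\operatorname{sym}(\bar V^\top V_i)$, we obtain
$$\sum_i\langle D_iz-V_iY_i,\bar VR_i\rangle=-\sum_i\langle\bar V^\top V_i,\Gamma_i\rangle=\tfrac12\operatorname{Tr}(\Gamma\Delta^\top\Delta).$$
On $\mathcal C^\perp$, the kernel of $C_0$ is $\mathcal F$, where $\Gamma$ is positive definite. Thus $\frac12\Gamma+\tau C_0\succeq cI$ on $\mathcal C^\perp$ for some $\tau,c>0$. The rows of $\Delta$ lie in $\mathcal C^\perp$, and $\operatorname{Tr}(C_0\Delta^\top\Delta)\le\beta^2$. Therefore
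$$c\|\Delta\|^2-\tau\beta^2\le\sum_i\langle D_iz-V_iY_i,\bar VR_i\rangle\le\beta\|R\|. \tag{7}$$
For $\sigma=0$ this gives $\Delta=0$, so $G^*=G_0$ and the network is universally rigid. In general it gives $\|\Delta\|^2=O(\sigma)$, and so $\bar V^\top V_i=I+O(\sqrt\sigma)$.

(a) Apply $\|a\|^2\ge2\langle a,b\rangle-\|b\|^2$ with $a_i=D_iz-V_iX_i$ and $b_i=\sigma\bar VR_i$. The first inequality in (7) gives
$$\begin{aligned}\operatorname{val}(\sigma)&\ge-2\sigma\tau\beta^2-2\sigma^2\sum_i\langle V_iE_i,\bar VR_i\rangle-\sigma^2\|R\|^2\\&=\sigma^2\big(2\langle E,-R\rangle-\|R\|^2\big)+O(\sigma^{5/2}).\end{aligned}$$
The admissible vectors $-R$ are dense in $\mathcal H^\circ=\{E'\in\mathcal R:K(E')\succeq0\}$. By (4), this is the polar cone of $\mathcal H$ in $\mathcal R$. Taking the supremum over $R$ and using Moreau's decomposition,
$$\liminf\ \operatorname{val}(\sigma)/\sigma^2\ge\|\Pi_{\mathcal H^\circ}E\|^2=\|\Pi_{\mathcal R}E\|^2-\|\Pi_{\mathcal H}E\|^2 .$$
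With Lemma 2 and (6), this proves (a).

(b) Let $T_i=\bar V^\top\Delta_i$. Then $\sum_iT_i=0$ and
$$2\operatorname{sym}T_i=I-\bar V^\top\bar V-\Delta_i^\top\Delta_i .$$
Summing over $i$ gives $\bar V^\top\bar V=I+O(\sigma)$, and hence $\operatorname{sym}T_i=O(\sigma)$.

Since $\operatorname{Tr}(C_0T^\top T)\le\beta^2$, the skew-symmetric parts $A_i$ of the $T_i$ satisfy $\operatorname{Tr}(C_0A^\top A)=O(\sigma^2)$. They sum to zero, so (W2) gives $A=O(\sigma)$. Finally,
$$[G^*]_{ij}=\bar V^\top\bar V+T_i^\top+T_j+\Delta_i^\top\Delta_j=I+O(\sigma).\qquad∎$$

### 2.5 The Limiting Probability of Tightness

Proposition 1 and Theorem 1 decide every noise direction except those for which $K(E)$ is positive semidefinite and singular. For generic networks these directions are negligible. The proof is in the Appendix.

**Lemma 4.** *Let the network be generic and satisfy (W1). For almost every $E$, if $K(E)\succeq0$ then $K(E)\succ0$.*

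**Theorem 3.** *Let the network be well-posed and either generic or prestressable. If $E$ has a density, then*
$$\lim_{\sigma\downarrow0}\mathbb P(\text{C-SDP is tight})=\lim_{\sigma\downarrow0}\mathbb P\big(\operatorname{gap}(\sigma)=0\big)=p:=\mathbb P\big(K(E)\succ0\big).$$
*For a generic network with Gaussian noise:*

*(a) $p=1$ if $q=0$;*

*(b) $0<p\le1/2$ if $q\ge1$ and the network is universally rigid;*

*(c) $p=0$ if the network is not universally rigid.*

*Proof.* Almost surely, $K(E)$ is positive definite or has a negative eigenvalue. For generic networks this is Lemma 4. For prestressable networks it holds because $\det K(E)$ is a nonzero polynomial in $E$.

If $K(E)\succ0$, Proposition 1 gives tightness for all small $\sigma$. If $K(E)$ has a negative eigenvalue, (4) gives $v$ with $\langle E,h(v)\rangle>0$, and (6) gives a positive gap for all small $\sigma$. Both limits follow by dominated convergence.

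Part (a) is immediate, and the upper bound in (b) is Theorem 1. Under Gaussian noise, $p>0$ exactly when the network is prestressable. Hence Theorem 2 gives (c).

It remains to show that a generic universally rigid network with $q\ge1$ is prestressable. Here $N\ge d+1+q\ge d+2$, so Fact 4 provides weights $\omega$ on the body graph. Assign each edge to one patch containing it. Let column $k$ of $R_i$ be $\sum_l\omega_{kl}(\bar x_k-\bar x_l)$, summed over the edges $kl$ assigned to patch $i$. Then
$$R_iY_i^\top=\sum_{kl\text{ assigned to }i}\omega_{kl}(\bar x_k-\bar x_l)(\bar x_k-\bar x_l)^\top$$
is symmetric, and the equilibrium equations show that $R\in\mathcal R$.

For nonzero $v\in\mathcal F$, the function $f$ in (2) is not globally affine. Therefore
$$v^\top\Gamma(-R)v=\sum_{kl}\omega_{kl}(f_k-f_l)^2>0 .\qquad∎$$

Every generically globally rigid graph has a generic universally rigid realization [14]. Case (b) therefore occurs for *every* patch system whose generic configurations satisfy (W1) and have $q\ge1$.

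The next result shows that the bound $1/2$ is attained, and that $p$ can decay exponentially in $M$. We write $g_+=\max(g,0)$.

**Proposition 2.** *Let the noise be Gaussian, and let $g_1,g_2,\dots$ be independent standard normal variables.*

*(a) Every well-posed network with $q=1$ has $p=1/2$, and $\operatorname{gap}(\sigma)/\sigma^2$ converges in law to $(g_1)_+^2$.*

*(b) For all $d,q\ge1$, there is a generic universally rigid network with $2q+1$ patches and $p=2^{-q}$. For this network, $\operatorname{gap}(\sigma)/\sigma^2$ converges in law to $\sum_{j\le q}(g_j)_+^2$.*

*Proof.* (a) By Lemma 3, $\mathcal H$ is a ray and $K$ is a nonzero linear functional. The network is thus prestressable, and Theorems 2 and 3 apply.

(b) Take a base patch consisting of $q$ disjoint groups of $2d$ nodes. For each group $j$, add a node $a_j$ and two patches, each consisting of $a_j$ and one of the two halves of the group. Choose generic positions. The case $d=2$, $q=1$ is the example of Section 1.3.

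Each $a_j$ has known distances to an affinely spanning subset of the base patch. These distances determine it in every ambient dimension, so the network is universally rigid.

Let $v^j$ be the gradient of the indicator function of $a_j$. These vectors form a basis of $\ker C_0$ modulo constants. They are supported on disjoint sets of patches, so $h(\sum_jc_jv^j)=\sum_jc_j^2h(v^j)$.

Let $h_j$ be the vector $h(v^j)$ computed in the subnetwork formed by group $j$ and its two added patches. It is nonzero by Lemma 3, and its extension by zero is a self-stress of the full network. In the subnetwork,
$$(v^j_iv_i^{j\top}Y_i)_i-h_j=(D_iu-A_iY_i)_i$$
for some $u$ and skew-symmetric $A_i$. After subtracting an infinitesimal rigid motion, we may assume that $u$ has mean zero on the group and that $A_i=0$ on the group patch. Extending $u$ and $A$ by zero then gives the same identity in the full network. Hence $h(v^j)=h_j$.

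The $h_j$ have disjoint supports, so they are orthogonal. Both claims now follow from (4) and Theorems 2 and 3. ∎

### 2.6 Nonconvergence of ADMM at Low Noise

In [1], the failure of REG-ADMM for small $\rho$ is traced to a negative eigenvalue of $C+\Lambda$ and associated with high noise. Without affine rigidity, the same mechanism operates at arbitrarily low noise.

**Theorem 4.** *Let the network be well-posed with $q\ge1$, and fix $E$. There is a threshold*
$$\rho_*(\sigma)=\frac{\sigma}{M}\big(-\lambda_{\min}K(E)\big)_++O(\sigma^2)$$
*such that the following holds for small $\sigma$. If $\rho>\rho_*$, the least-squares solution and its multiplier form a fixed point of REG-ADMM. If $0<\rho<\rho_*$, then $(H^k,\Lambda^k)$ fails to converge from every initialization. Under Gaussian noise, the leading coefficient is positive with probability at least $1/2$.*

*Proof.* Put $\rho_*=-\lambda_{\min}(S)/M$. Its expansion follows from Lemma 2 and Fact 1, and the probability statement follows from Lemma 3 and (4).

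The nonzero eigenvalues of a feasible rank-$d$ matrix all equal $M$. If $\rho>\rho_*$, the other eigenvalues of $\hat G-S/\rho$ are below $M$. Thus $\Pi_\Omega(\hat G-S/\rho)=\hat G$, which gives a fixed point.

Conversely, suppose that a run converges to $(H,\Lambda')$, and put $S'=C+\Lambda'$. The projection has a closed graph, so $H$ is feasible and $H\in\Pi_\Omega(H-S'/\rho)$. Hence
$$S'H=0,\qquad S'\succeq-\rho MI,\qquad[\Lambda']_{ii}=-[CH]_{ii}.$$
Suppose that this happens with $\rho<\rho_*(\sigma)$ along a sequence $\sigma\to0$. The pairs $(H,S')$ are bounded, and each limit point has $S'\succeq0$ and $S'H=0$. As in (5), its first component solves the clean problem, and so equals $G_0$ by (W1).

By Lemma 1, $H=\hat G$ and $S'=S$ for small $\sigma$ in the sequence. Then $\rho\ge\rho_*$, a contradiction. ∎

### 2.7 Restoring the Low Noise Regime

Fix $O_1=I_d$, and regard the entries of $O_2,\dots,O_M$ as variables. Write $\psi\succeq_t0$ if the polynomial $\psi$ is a sum of two parts:

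- a sum of squares of polynomials of degree at most $t$;
- a combination of entries of the matrices $O_i^\top O_i-I$, with polynomial coefficients of degree at most $2t-2$.

The level-$t$ relaxation [16] minimizes $L(\operatorname{Tr}(CO^\top O))$ over linear functionals $L$ with $L(1)=1$ and $L(\psi)\ge0$ whenever $\psi\succeq_t0$.

**Theorem 5.** *Let the network be well-posed and universally rigid. There are $\eta,c>0$ such that every symmetric $C$ with $\|C-C_0\|<\eta$ satisfies*
$$\operatorname{Tr}(CO^\top O)-\operatorname{Tr}(C\hat G)-c\|O-\hat O\|^2\succeq_20 .$$
*Consequently, the level-two relaxation has zero gap, and each of its solutions satisfies $L(O)=\hat O$.*

*Proof.* Put $\Delta=O-J$ and $\phi_0=\operatorname{Tr}(C_0O^\top O)=\operatorname{Tr}(C_0\Delta^\top\Delta)$. By (W2), the quadratic form $\phi_0+\sum_i\|\Delta_i+\Delta_i^\top\|^2$ is positive definite on $\{\Delta_1=0\}$. It therefore exceeds $2\delta\|\Delta\|^2$ by a sum of squares, for some $\delta>0$. Next,
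$$\|\Delta_i+\Delta_i^\top\|^2-\|\Delta_i^\top\Delta_i\|^2=\big\langle O_i^\top O_i-I,\ \Delta_i+\Delta_i^\top-\Delta_i^\top\Delta_i\big\rangle .$$
Moreover, $\|\Delta\|^4-\sum_i\|\Delta_i^\top\Delta_i\|^2$ is a sum of squares, by Lagrange's identity. Hence
$$\phi_0+\|\Delta\|^4-2\delta\|\Delta\|^2\succeq_20. \tag{8}$$

Define the symmetric matrix $B$ by $\operatorname{Tr}(BV^\top V)=\sum_i\|V_i-V_1\|^2$. The only feasible $G$ with $\operatorname{Tr}(C_0G)=0$ is $G_0$, and $\operatorname{Tr}(BG_0)=0$. By compactness, there is $\tau>0$ with $\operatorname{Tr}((B-\tau C_0)G)\le\delta$ for all $G$ feasible for C-SDP.

The identity matrix is strictly feasible. Semidefinite duality therefore gives a block diagonal $\Lambda'\succeq B-\tau C_0$ with $\operatorname{Tr}\Lambda'\le\delta$. It follows that
$$\delta+\tau\phi_0-\|\Delta\|^2\succeq_10. \tag{9}$$
We also have
$$4Md-\|\Delta\|^2\succeq_10, \tag{10}$$
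because the left side equals $\sum_i\|O_i+I\|^2$ modulo the constraints.

Multiply (9) by $\|\Delta\|^2$ and (10) by $\tau\phi_0$. Both multipliers are sums of squares of degree two. Adding the products to (8) gives $(1+4Md\tau)\phi_0-\delta\|\Delta\|^2\succeq_20$. Thus, for some $c>0$,
$$\phi_0-2c\|\Delta\|^2\succeq_20. \tag{11}$$

Now let $C$ be near $C_0$, and substitute $O_i=(I+\Delta_i)\hat O_i$. This preserves $\succeq_2$, and $\|O-\hat O\|=\|\Delta\|$. Since $\hat OS=0$, we have, modulo the constraints,
$$\operatorname{Tr}(CO^\top O)-\operatorname{Tr}(C\hat G)=\operatorname{Tr}(\tilde S\Delta^\top\Delta),\qquad\tilde S=\operatorname{diag}(\hat O_i)\,S\,\operatorname{diag}(\hat O_i)^\top .$$
By Lemma 1, $\tilde S\succeq C_0-cI$ when $\eta$ is small. Together with (11), this proves the certificate.

Applying $L$ to the certificate shows that the gap is zero, and that an optimal $L$ has $L(\|O-\hat O\|^2)=0$. The Cauchy–Schwarz inequality for $L$ then gives $L(O)=\hat O$. ∎

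## 3 Conclusion

Among well-posed networks, affine rigidity is exactly the condition under which C-SDP has a low noise regime. Without it, symmetric noise with a density produces a positive gap with asymptotic probability at least one half. For generic networks, a single random matrix determines the limiting probability of tightness and the critical penalty of REG-ADMM. Universal rigidity then still gives a linear error bound, and it gives a low noise regime at level two of the hierarchy.

All these results concern a fixed network as the noise vanishes. For well-posed networks that are neither generic nor prestressable, we have proved the bound $1/2$ but have not determined the exact limit.

## 4 Appendix

### 4.1 Proof of Lemma 1

Consider $\operatorname{Tr}(CO^\top O)$ on the compact manifold $\{O\in\mathbb O(d)^M:O_1=I\}$. By (W1), its only minimizer for $C=C_0$ is $J$. Since $JC_0=0$, its Hessian at $J$ in the coordinates $O_i=e^{A_i}$, $A_1=0$, is $2\operatorname{Tr}(C_0A^\top A)$. This is positive definite by (W2).

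The implicit function theorem gives a unique nearby stationary point $\hat O$, depending smoothly on $C$. By compactness, all global minimizers approach $J$ as $C\to C_0$, so they equal $\hat O$.

The objective is invariant under a common orthogonal transform, so $\hat O$ is stationary on all of $\mathbb O(d)^M$. Hence the matrices $\Lambda_i=-\hat O_i^\top(\hat OC)_i$ are symmetric. They are the unique blocks for which $\hat O(C+\Lambda)=0$. ∎

### 4.2 Proof of Lemma 2

Let $\hat z$ attain the minimum in (1) for $V=\hat O$, with the same centroid as $\bar x$. By Lemma 1,
$$\hat O_i=I+\sigma A_i+O(\sigma^2),\qquad \hat z=\bar x+\sigma u+O(\sigma^2),$$
with $A_i$ skew-symmetric. The residuals $R_i=D_i\hat z-\hat O_iX_i$ equal $\sigma\dot R_i+O(\sigma^2)$, where $\dot R_i=D_iu-A_iY_i-E_i$. Thus $\dot R+E\in\mathcal T$.

Differentiating (1) in $V$ gives $(\hat OC)_i=-R_iX_i^\top$, so $\Lambda_i=\hat O_i^\top R_iX_i^\top$. These matrices are symmetric. Optimality of $\hat z$ gives $\sum_i\langle R_i,D_iu'\rangle=0$ for all $u'$. To first order, these two facts say that $\dot R\in\mathcal R$.

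Therefore $\dot R=-\Pi_{\mathcal R}E$. This gives the optimal value, and also $\Lambda=\sigma\Gamma(E)+O(\sigma^2)$.

The matrix $C$ is positive semidefinite for both signs of $\sigma$, so its derivative vanishes as a quadratic form on $\ker C_0$. Hence $\dot S$ and $\Gamma(E)$ have the same compression to $\ker C_0$. By (4) and the invariance of $h$ under adding constants, this compression is $0\oplus K(E)$. ∎

### 4.3 Proof of Lemma 3

Suppose that every $v\in\mathcal W$ admits such a $Q$. Let $s=\dim\mathcal W\ge1$ and $n=d+s$. Let $Z\in\mathbb R^{Md\times s}$ be a basis matrix of $\mathcal W$, with blocks $Z_i$, so that $\sum_iZ_i=0$. The matrix $W=(J^\top\ Z)$ has full column rank and blocks $W_i=(I_d\ Z_i)$.

On symmetric $n\times n$ matrices, define the linear map
$$\pi(B)=(W_iBW_i^\top)_{i=1}^M,$$
and call its range $\mathcal Y$. Let $\mathcal M$ be the manifold of positive semidefinite matrices of rank $d$, and let $B_0=I_d\oplus0$. The tangent space $T$ of $\mathcal M$ at $B_0$ consists of the matrices
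$$B=\operatorname{sym}\begin{pmatrix}B'&B''\\0&0\end{pmatrix},\qquad\text{for which}\quad\pi(B)_i=\operatorname{sym}(B'+B''Z_i^\top).$$
The matrices with blocks $B'+B''Z_i^\top$ are exactly those with rows in $\mathcal C\oplus\mathcal W$.

*The map $\pi:T\to\mathcal Y$ is bijective.* Our supposition says that $\pi(0\oplus ww^\top)\in\pi(T)$ for all $w\in\mathbb R^s$. This gives surjectivity.

If $B\in T$ and $\pi(B)=0$, the blocks $B'+B''Z_i^\top$ are skew-symmetric, and (W2) makes them equal. Since $\sum_iZ_i=0$ and $Z$ has full column rank, $B''=0$ and $B'$ is skew-symmetric. Thus $B=0$.

It follows that $\dim\mathcal M=\dim\mathcal Y$, and that $B_0$ is a regular point of $\pi|_{\mathcal M}$.

*A parity count.* The map $\pi$ is proper on the positive semidefinite cone, because $\sum_i\operatorname{Tr}\pi(B)_i=\operatorname{Tr}(W^\top WB)$ and $W^\top W\succ0$. Let $\Sigma$ be the image of the positive semidefinite matrices of rank less than $d$. It is closed and semialgebraic.

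The positive semidefinite matrices of rank $r$ form a manifold of dimension $nr-r(r-1)/2$. So $\Sigma$ has codimension at least $s+1\ge2$ in $\mathcal Y$. By Fact 3,
$$\pi:\mathcal M\setminus\pi^{-1}(\Sigma)\longrightarrow\mathcal Y\setminus\Sigma$$
is a proper smooth map with connected target.

Both $\pm(I_d,\dots,I_d)$ lie in this target. The negative one has no preimage. A preimage $B$ of the positive one gives a feasible rank-$d$ matrix $WBW^\top$ of zero clean cost, so $B=B_0$ by (W1). We have found regular values with zero preimages and with one preimage, contradicting Fact 2. ∎

### 4.4 Proof of Lemma 4

We use a subscript to show dependence on the configuration $x$. The set
$$\{(x,E):\ \langle E,h_x(v)\rangle\le0\ \text{ for all }v\in\ker C_{0,x}\}$$
is first-order definable with rational coefficients. For almost every $E$, the entries of $\bar x$ and the coordinates of $E$ in a rational basis of $\mathcal E$ are jointly algebraically independent.

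Fix such an $E$ with $K(E)\succeq0$. By Fact 3, the displayed set contains a neighborhood of $(\bar x,E)$.

Let $\mathcal W\subset\mathcal F$ be the null space of the form $\Gamma(E)$ restricted to $\mathcal F$, and take $v\in\mathcal W$. The linear function $E'\mapsto\langle E',h(v)\rangle$ is nonpositive near $E$ and vanishes at $E$. Hence $h(v)=0$. By (3), $v_iv_i^\top=\operatorname{sym}Q_i$ for some $Q$ with rows $Q^1,\dots,Q^d\in\ker C_0$. We show that these rows lie in $\mathcal C\oplus\mathcal W$.

Take $b\in\mathbb R^d$ and $g\in\ker C_0$, and let $f$ have gradient $g$ as in (2). Consider the configurations $x_t=\bar x+t\,bf$. Then
$$D_ix_t=L_i(t)Y_i,\qquad L_i(t)=I+t\,bg_i^\top .$$
For small $|t|$, the map $w\mapsto(L_i(t)^{-\top}w_i)_i$ therefore identifies $\ker C_0$ with $\ker C_{0,x_t}$.

The map $(u,A)\mapsto(D_iu-A_iD_ix)_i$ always annihilates the infinitesimal rigid motions. At $\bar x$ these form its whole kernel, by (W2) and connectivity. Its rank is thus locally constant, so $\Gamma_x(E)$ is smooth in $x$ near $\bar x$. Define smooth symmetric forms on $\ker C_0$ by
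$$\gamma_t(w,w')=\sum_iw_i^\top N_i(t)\,w_i',\qquad N_i(t)=L_i(t)^{-1}\,[\Gamma_{x_t}(E)]_{ii}\,L_i(t)^{-\top}.$$
These forms are positive semidefinite for both signs of small $t$. Since $\gamma_0(v,v)=0$, it follows that $\dot\gamma_0(v,v)=0$.

Let $e_a\in\mathcal C$ be the constant vector whose blocks are the $a$-th coordinate vector. The vector $e_a+tb_ag$ corresponds to a constant vector at $x_t$, so it lies in the null space of $\gamma_t$. Differentiating $\gamma_t(e_a+tb_ag,Q^a)=0$ gives
$$\dot\gamma_0(e_a,Q^a)=-b_a\gamma_0(g,Q^a).$$
Since each $\dot N_i(0)$ is symmetric,
$$0=\dot\gamma_0(v,v)=\sum_i\langle\dot N_i(0),Q_i\rangle=\sum_a\dot\gamma_0(e_a,Q^a)=-\sum_ab_a\gamma_0(g,Q^a).$$
As $b$ and $g$ were arbitrary, each $Q^a$ lies in the null space of $\gamma_0$, which is $\mathcal C\oplus\mathcal W$.

This holds for every $v\in\mathcal W$. Lemma 3 then forces $\mathcal W=\{0\}$, that is, $K(E)\succ0$. ∎
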